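\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Robust mean-variance problem with pathwise drift uncertainty:\\ hidden drifts and a circle criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the robust mean-variance problem, in its Sharpe ratio form, for a complete market with known volatility. The unobserved risk premium may be any adapted process whose path lies almost surely in a given bounded Borel subset of $L^2$. No convexity is assumed. The best guaranteed Sharpe ratio is exactly $\sqrt{e^J-1}$, where $J$ is the value of a least-squares problem that compares the admissible premia with \emph{hidden drifts}, the drifts that leave the law of Brownian motion unchanged. We then require the sample autocovariance of the premium to be close to a given continuous autocovariance $\Gamma$. As the horizon grows and then the tolerance vanishes, $J/T$ tends to the value of an explicit convex program in Hardy space. This exponent is zero if and only if the Laplace transform $F$ of $\Gamma$ satisfies $\|I_d-F(z)\|_{\rm op}\le1$ on the right half-plane. For one asset, a nonzero premium smoother than Brownian motion always gives a positive exponent, whereas a completely monotone $\Gamma$ does so exactly when $\int_0^\infty\Gamma>2$.
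\end{abstract}

\noindent\textbf{Keywords:} model uncertainty, mean-variance analysis, min-max problem, partial information, hidden drift, Hardy space

\section{Introduction}

This paper asks how much a mean-variance investor can guarantee from incomplete knowledge of the drift. With a known deterministic risk premium $\varrho$, the best Sharpe ratio $S$ on $[0,T]$ satisfies $\ln(1+S^2)=\int_0^T|\varrho_t|^2dt$ \cite{ZL}. If $\varrho_t$ is only known to lie in a closed convex set $\Xi$, the investor should act as though it were the point of $\Xi$ with minimal norm. This principle is due to Jin and Zhou \cite{JZ}. Mou, Zhang and Zhou \cite{MZZ}, our starting point, carry it over to the exploratory problem of \cite{WZ}, and Pham, Wei and Zhou \cite{PWZ} prove it under joint drift and correlation uncertainty.

The minimal norm rule never learns from prices, and it does not trade at all if $0\in\Xi$. Accordingly, \cite{MZZ} fixes the sign of the premium in advance, and in its bear market backtest the robust strategy reduces the loss but still loses. Much of what investors believe is of another kind: the premium is sizeable and persistent, but its direction is unknown. Such beliefs constrain the whole path. They are neither convex nor rectangular in the sense of \cite{CE}.

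Several approaches go beyond the minimal norm rule. Convex duality reduces a robust problem to minimizing a divergence over the admissible price laws \cite{Gu,Sc}, but does not say how that minimum depends on the constraints on the drift. Learning has been studied from a prior \cite{DNP}, also with aversion to ambiguity or misspecification \cite{BM,Au}, and from repeated episodes \cite{HJZ}. Trend following has been analyzed in specified, possibly misspecified, models of the drift \cite{LZZ,BLA}. Robust growth under an ergodic constraint is treated in \cite{KR}, where the constraint concerns the observed prices. Here the constraint concerns an unobserved process, whose dependence on the noise is arbitrary.

Our first result, Theorem \ref{thm:main}, replaces the minimal norm principle for every bounded Borel set of paths and every horizon. The role of the origin is taken over by the \emph{hidden drifts}: adapted processes $\eps$ such that $B=W+\int\eps\,dt$ is again a Brownian motion in its own filtration. The best guaranteed Sharpe ratio is given by
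\[
\ln(1+S^2)=\inf_{\varrho,\,\eps}\ \frac12\,\E\int_0^T\Big(|\varrho_t-\eps_t|^2+\big|\E[\varrho_t\mid\mathcal F^B_t]\big|^2\Big)dt,
\]
where $\varrho$ is admissible and $\eps$ is hidden. The same problem identifies the optimal payoff.

Because this formula is quadratic, it can be evaluated by Fourier analysis. Suppose that the sample autocovariance of the premium is almost surely close to a given continuous $\Gamma$, or to a compact convex family of such functions. Theorem \ref{thm:rate} gives the exact growth exponent of $1+S^2$, in the limit of long horizon and then small tolerance, as a convex program in Hardy space. Theorem \ref{thm:circle} shows that, for a single $\Gamma$, the exponent vanishes if and only if
\[
\Big\|I_d-\int_0^\infty e^{-zs}\Gamma(s)\,ds\Big\|_{\rm op}\le1\qquad\text{for all }\re z>0 .
\]
For example, take one asset and $\Gamma(s)=\rho^2e^{-|as|^\gamma}$ with $\rho,a>0$. If $1<\gamma\le2$, the exponent is positive however weak the premium. If $0<\gamma\le1$, it is positive exactly when $\int_0^\infty\Gamma>2$. To our knowledge the three theorems are new.

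Several ingredients are classical. Hidden drifts go back to L\'evy's noncanonical representations of Brownian motion \cite{Hi}, and they appear in insider trading models \cite{Ky,FWY} and in \cite{RSW}. Econometricians know that an autoregressive expected return can leave returns uncorrelated, if its shocks are negatively correlated with return shocks \cite{Ca,PS}. Theorem \ref{thm:circle} finds all autocovariances for which this can happen, and shows that it is the only obstruction to exponential growth. The proof of Theorem \ref{thm:main} uses the entropy method of \cite{Fo,BD,Le}. The reduction to causal Gaussian filters is in the spirit of the theory of feedback capacity \cite{Ki}.

Section \ref{sec:model} describes the market, and Section \ref{sec:solution} solves the min-max problem. Section \ref{sec:persist} treats autocovariance constraints. Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} concludes. Two technical lemmas are proved in Appendix \ref{app}.

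\section{Portfolio models}\label{sec:model}

A \emph{basis} is a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions, together with a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. The filtration may be larger than that of $W$. A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathcal E$ is the stochastic exponential at time $T$.

There are $d$ risky assets with a known, deterministic, invertible volatility matrix $\sigma_t$. Their excess returns are $\sigma_t\,dY_t$, where
\[
dY_t=\varrho_t\,dt+dW_t,\qquad Y_0=0 .
\]
The investor observes $Y$, but neither $\varrho$ nor $W$. Holding the discounted amounts $(\sigma_t')^{-1}v_t$ produces the discounted terminal wealth $x_0+G$, with gain $G=\int_0^Tv_t'\,dY_t$. Let $Q$ be Wiener measure on $C([0,T];\R^d)$, with coordinate process $w$.

\begin{hypothesis}\label{hyp}\leavevmode
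\begin{itemize}
\item $\cC$ is a nonempty Borel subset of $L^2([0,T];\R^d)$, on which $\int_0^T|\varrho_t|^2dt\le K$ for some $K<\infty$.
\item A model is a basis with a progressively measurable $\varrho$ whose path lies in $\cC$ almost surely. The set of laws of $Y$ in all models is $\cP$.
\item A strategy is a progressively measurable functional $v$ of $Y$ with $\E_Q[(\int_0^T|v_t|^2dt)^2]<\infty$.
\end{itemize}
\end{hypothesis}

By martingale representation and the Burkholder--Davis--Gundy inequalities, the gains are exactly the $G\in L^4(Q)$ with $\E_QG=0$. The set $\cP$ is convex, since a coin tossed at time $0$ can choose between two models. By Girsanov's theorem, each $P\in\cP$ has a density $p=dP/dQ>0$. It is the conditional expectation of $\mathcal E(\int\varrho'dY)$ given $Y$, under the measure that removes the drift. Jensen's inequality gives
\begin{equation}\label{moments}
\E_Q[p^q]\le e^{q(q-1)K/2}\qquad\text{for }q\ge1\text{ and for }q\le0 .
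\end{equation}
In particular every gain has finite variance in every model. Our target is
\begin{equation}\label{problem}
S(\cC):=\sup_G\ \inf_{P\in\cP}\ \frac{\E_PG}{\sqrt{\Var_PG}},
\end{equation}
where the ratio is $0$ for $G=0$.

\begin{remark}
In \cite{MZZ} the Lagrange multiplier is adjusted to the model so that the expected terminal wealth equals a target $l>x_0$. Without exploration this rescales the gain, and the variance becomes $(l-x_0)^2$ divided by the squared Sharpe ratio. Thus \eqref{problem} is the counterpart of that min-max problem at zero exploration intensity. A scale fixed in advance is discussed in Remark \ref{rem:markowitz}.
\end{remark}

\section{Optimal solution to the robust mean-variance problem}\label{sec:solution}

We proceed in two steps. The first reduces \eqref{problem} to the choice of a least favorable law. The second computes the value in terms of the drift.

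\subsection{Classical reduction to a least favorable law}

The next proposition is a standard combination of the Hansen--Jagannathan bound \cite{HJ} with a projection argument, as in \cite{Gu,Sc}. We include the proof.

\begin{proposition}\label{prop:dual}
Under Hypothesis \ref{hyp}, define $V\in(0,1]$ by $1/V=\inf_{P\in\cP}\E_Q[1/p]$. Then $1+S(\cC)^2=1/V$. Moreover, there is a positive $Z^*\in L^4(Q)$ with
\[
\E_QZ^*=1,\qquad \sup_{P\in\cP}\E_P[(Z^*)^2]\le V,
\]
and $G^*=1-Z^*$ attains the supremum in \eqref{problem}.
\end{proposition}

\begin{proof}
For any gain, $\E_PG=\operatorname{Cov}_P(G,1-1/p)$, and $\Var_P(1/p)=\E_Q[1/p]-1$. Hence $S(\cC)^2\le1/V-1$.

The closure of the set of densities in $L^2(Q)$ is convex and bounded, and it satisfies \eqref{moments} by Fatou's lemma. The convex functional $\E_Q[1/p]$ is therefore continuous on it, and attains its minimum $1/V$ at some $p^*$. Differentiating along the segment from $p^*$ to $p$ gives $\E_Q[p/(p^*)^2]\le1/V$. So $Z^*=V/p^*$ has the two displayed properties.

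If $V=1$, then $Z^*=1$ and we are done. Otherwise fix $P$ and put $u=\E_PZ^*\le\sqrt V<1$. Then $G^*$ has mean $1-u$ and variance at most $V-u^2$. Since
\[
V(1-u)^2-(1-V)(V-u^2)=(u-V)^2\ge0,
\]
its Sharpe ratio is at least $\sqrt{1/V-1}$.
\end{proof}

\subsection{Robust solution and hidden drifts}

A progressively measurable process $\eps$ on a basis is a \emph{hidden drift} if $\E\int_0^T|\eps_t|^2dt<\infty$ and
\[
B_t:=W_t+\int_0^t\eps_s\,ds
\]
has law $Q$. Both $B$ and $B-\int\E[\eps_s\mid\mathcal F_s^B]\,ds$ are then martingales in the filtration of $B$, so
\begin{equation}\label{orth}
\E[\eps_t\mid\mathcal F^B_t]=0\qquad\text{for a.e. }t .
\end{equation}

Let $\mathbb H$ be the Hilbert space of progressively measurable processes on Wiener space, with $\|m\|^2=\E_Q\int_0^T|m_t|^2dt$. A \emph{disguise} is a pair $(\varrho,\eps)$ on a common basis, where $\eps$ is hidden and $\varrho$ is progressively measurable and square integrable. Its \emph{visible part} is the element $m\in\mathbb H$ with $m_t(B)=\E[\varrho_t\mid\mathcal F_t^B]$, and its cost is
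\[
\cost(\varrho,\eps):=\frac12\,\E\int_0^T|\varrho_t-\eps_t|^2dt+\frac12\|m\|^2 .
\]
It is a \emph{disguise of $\cC$} if $\varrho\in\cC$ almost surely. Let $J(\cC)$ be the infimum of the cost over all disguises of $\cC$.

\begin{theorem}\label{thm:main}
Under Hypothesis \ref{hyp},
\[
1+S(\cC)^2=e^{J(\cC)} .
\]
The visible parts of all minimizing sequences of disguises converge in $\mathbb H$ to the same $m^*$. The optimal gain of Proposition \ref{prop:dual} is $1-Z^*$, where $Z^*$ is the density of the law of $w-\int_0^\cdot m_t^*(w)\,dt$ under $Q$.
\end{theorem}

\begin{proof}
Write $J=J(\cC)$. Taking $\eps=0$ shows that $J\le K$.

\textit{Step 1: a variational inequality.} To a disguise of $\cC$ attach the pair $(m,c)$, where $c=\frac12\E\int_0^T|\varrho-\eps|^2dt$. The set of these pairs is convex, even if $\cC$ is not. Indeed, choose between two disguises by a coin tossed at time $0$. Since $B$ has law $Q$ under either outcome, it is independent of the coin. So both $m$ and $c$ are averaged.

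By the parallelogram law, the visible parts of all minimizing sequences for $c+\frac12\|m\|^2$ have a common limit $m^*$. Moving from such a sequence towards any attainable $(m,c)$ and differentiating gives
\begin{equation}\label{vi}
c+\langle m,m^*\rangle-\tfrac12\|m^*\|^2\ge J .
\end{equation}

\textit{Step 2: $1/V\ge e^J$.} Fix a model, with law $P$ and density $p$. Let $\beta\in\mathbb H$ be bounded and simple: on each interval of a deterministic partition it is a fixed function of the path up to the left endpoint. Such processes are dense in $\mathbb H$. The map $\Phi(w)=w-\int\beta(w)\,dt$ is a bijection of path space with a nonanticipative inverse, constructed interval by interval. Let $R$ be the image of $Q$ under $\Phi$. By Girsanov's theorem, $r=dR/dQ$ is positive, has all moments, and satisfies $\E_R\ln r=\frac12\|\beta\|^2$.

On the basis of the model, set $d\widetilde\PP=(r/p)(Y)\,d\PP$. The relative entropy of $\widetilde\PP$ with respect to $\PP$ is $\E_R\ln(r/p)$, which is finite by \eqref{moments}. By Girsanov's theorem there is a progressive $h$, with $\int_0^T|h|^2dt<\infty$ almost surely, such that $\widetilde W=W-\int h\,dt$ is a $\widetilde\PP$-Brownian motion. Moreover,
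\begin{equation}\label{entropy}
\frac12\,\widetilde\E\int_0^T|h_t|^2dt\le\E_R\ln(r/p).
\end{equation}
To see this, let $h^n$ be $h$ set to zero once $\int|h|^2dt$ reaches $n$. Since $\mathcal E(\int(h^n)'dW)$ has $\PP$-mean one, the $\widetilde\PP$-mean of its logarithm is at most the relative entropy. That mean is $\frac12\widetilde\E\int|h^n|^2dt$, and we let $n\to\infty$.

Under $\widetilde\PP$ the process $B=\Phi^{-1}(Y)$ has law $Q$, and
\[
dB_t=\eps_t\,dt+d\widetilde W_t,\qquad \eps:=\varrho+h+\beta(B).
\]
Thus $(\varrho,\eps)$ is a disguise of $\cC$ under $\widetilde\PP$. If $(m,c)$ is its pair, then \eqref{orth} gives
\[
\tfrac12\,\widetilde\E\int_0^T|h_t|^2dt=c+\langle m,\beta\rangle+\tfrac12\|\beta\|^2 .
\]
By Jensen's inequality and \eqref{entropy},
\[
\ln\E_Q\frac1p=\ln\E_R\frac1{pr}\ \ge\ \E_R\ln\frac rp-2\,\E_R\ln r\ \ge\ c+\langle m,\beta\rangle-\tfrac12\|\beta\|^2 .
\]
The pair $(m,c)$ depends on $\beta$, but always $\|m\|^2\le K$. So we may let $\beta\to m^*$, and \eqref{vi} yields $\ln\E_Q[1/p]\ge J$.

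\textit{Step 3: $V\ge e^{-J}$.} Call $Z$ \emph{regular} if $\E_QZ=1$ and $Z=\psi(w_{t_1},\dots,w_{t_k})$, where $\psi$ is smooth, bounded, bounded below by a positive constant, and has bounded derivatives. By It\^o's formula $Z=\mathcal E(-\int\phi'dw)$, where $\phi_t(w)$ is nonanticipative, bounded, and Lipschitz in $w$ for the uniform norm. The equation $y=w-\int\phi(y)\,dt$ has a unique solution $y=\Psi(w)$, which is nonanticipative. By Girsanov's theorem its law under $Q$ has density $Z$. Put $\bar\phi=\phi\circ\Psi\in\mathbb H$. We claim that every disguise of $\cC$ satisfies
\begin{equation}\label{key}
\ln\sup_{P\in\cP}\E_P[Z^2]\ \ge\ -\cost(\varrho,\eps)+\tfrac12\|\bar\phi-m\|^2 .
\end{equation}

Let $\eps^n$ be $\eps$ set to zero once $\int|\eps|^2dt$ reaches $n$, and define
\[
Y^n=\Psi\Big(W+\int\eps^n dt\Big),\qquad \phi^n=\phi(Y^n),\qquad h^n=\varrho+\phi^n-\eps^n .
\]
Since $\int_0^T|h^n|^2dt$ is bounded, $d\PP^n=\mathcal E(\int(h^n)'dW)\,d\PP$ defines an equivalent probability. Under it, $Y^n-\int\varrho\,dt=W-\int h^ndt$ is a Brownian motion, and $\varrho\in\cC$ almost surely. So the law of $Y^n$ under $\PP^n$ belongs to $\cP$. Jensen's inequality under $\PP$ gives
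\[
\ln\E_{\PP^n}[Z(Y^n)^2]\ \ge\ \E\int_0^T\Big(|\phi^n_t|^2-2(\phi_t^n)'\eps_t^n-\tfrac12|h_t^n|^2\Big)dt .
\]
On the event $\{\int_0^T|\eps|^2dt<n\}$ we have $\eps^n=\eps$ and $\phi^n=\bar\phi(B)$. By dominated convergence and \eqref{orth}, the right side tends to $\frac12\|\bar\phi\|^2-\langle\bar\phi,m\rangle-c$. This is \eqref{key}.

Choose regular $Z_j\to Z^*$ in $L^4(Q)$. By \eqref{moments} and Proposition \ref{prop:dual}, $\limsup_j\sup_P\E_P[Z_j^2]\le V$. Apply \eqref{key} to $Z_j$ and the $j$th term of a minimizing sequence of disguises. This gives $V\ge e^{-J}$, so $V=e^{-J}$ by Step 2.

\textit{Step 4: the optimal gain.} Since $V=e^{-J}$, the same application of \eqref{key} forces $\bar\phi_j\to m^*$ in $\mathbb H$. The law of $w-\int\bar\phi_j\,dt$ has density $Z_j$. Letting $j\to\infty$ identifies $Z^*$.
\end{proof}

The minimal norm principle is the special case of a constraint imposed separately at each time.

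\begin{corollary}
Let $\Xi\subset\R^d$ be nonempty and compact, and let $\cC$ consist of all paths with values in $\Xi$ almost everywhere. Then $J(\cC)=T|\varrho^*|^2$, where $\varrho^*$ is the point of minimal norm in the convex hull of $\Xi$.
\end{corollary}

\begin{proof}
By \eqref{orth} and Jensen's inequality, $\cost(\varrho,\eps)\ge\|m\|^2$. Since $m$ takes values in the convex hull, $J\ge T|\varrho^*|^2$. Conversely, on each of $n$ equal intervals draw $\varrho$ independently from a finitely supported law on $\Xi$ with mean $\varrho^*$. On one interval, the density $p_n$ satisfies $\E_Q[1/p_n]-1=\E_Q[(p_n-1)^2/p_n]=T|\varrho^*|^2/n+o(1/n)$. These densities multiply over the intervals, so $1/V\le e^{T|\varrho^*|^2}$.
\end{proof}

\begin{remark}\label{rem:markowitz}
(a) Suppose $J>0$, and minimize $\sup_P\Var_PG$ subject to $\inf_P\E_PG\ge l-x_0$. The value lies between $(l-x_0)^2/(e^J-1)$ and $(l-x_0)^2/(e^{J/2}-1)^2$. The first bound follows from Theorem \ref{thm:main}, and the second from the gain $(l-x_0)(1-Z^*)/(1-\sqrt V)$. Their ratio tends to one as $J\to\infty$.

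(b) Randomized strategies with zero risk-neutral mean cannot increase $S(\cC)$. The covariance bound in Proposition \ref{prop:dual} applies to them in every model that is independent of the randomization.
\end{remark}

\section{Effect of persistence in the risk premium}\label{sec:persist}

By an \emph{autocovariance} we mean a continuous function $\Gamma(s)=\E[\xi_{t+s}\xi_t']$, where $\xi$ is a centered stationary process in $\R^d$. By Bochner's theorem,
\[
\Gamma(s)=\int_\R e^{i\omega s}\,\nu(d\omega),\qquad \nu(d\omega)=f(\omega)\frac{d\omega}{2\pi}+\nu_{\rm sing}(d\omega),
\]
for a finite positive semidefinite matrix measure $\nu$. The sample autocovariance of a path, extended by zero outside $[0,T]$, is
\[
\widehat\Gamma_T(s)=\frac1T\int_0^T\varrho_t\varrho_{t-s}'\,dt .
\]
Let $\cG$ be a nonempty convex set of autocovariances, compact for locally uniform convergence. A single $\Gamma$ is allowed. For a tolerance $\delta>0$ put
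\[
\cC_{T,\delta}:=\Big\{\varrho\in L^2([0,T];\R^d):\ \min_{\Gamma\in\cG}\ \max_{0\le s\le1/\delta}|\widehat\Gamma_T(s)-\Gamma(s)|\le\delta\Big\}.
\]
This set is closed and bounded, and Lemma \ref{lem:enforce} shows that it is nonempty for large $T$. It is invariant under $\varrho\mapsto-\varrho$, so the investor does not know the direction of the market.

\subsection{The growth exponent}

Let $\mathsf L$ be the space of transforms $\int e^{-i\omega s}k(s)\,ds$ of real $d\times d$ kernels $k\in L^2(\R)$, with squared norm $\int|k|^2ds$. The Hardy space $\mathsf L_+$ consists of those whose kernel vanishes for $s<0$, and $\Pi_+$ is the orthogonal projection onto it. We identify an element of $\mathsf L_+$ with the Laplace transform of its kernel on $\re z>0$. On matrices, a star denotes the conjugate transpose.

A triple $(H,D,C)\in\mathsf L_+\times\mathsf L_+\times\mathsf L$ is \emph{feasible} for $\Gamma$ if $g:=-(D+D^*)$ is integrable and
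\begin{equation}\label{lmi}
\begin{pmatrix} f&C&H\\ C^*&g&D\\ H^*&D^*&I_d\end{pmatrix}\succeq0\qquad\text{for a.e. }\omega .
\end{equation}
This matrix will be the joint spectral density of the premium, the hidden drift and the noise. Condition \eqref{lmi} implies
\begin{equation}\label{bounds}
\begin{gathered}
HH^*\preceq f,\qquad DD^*\preceq g,\qquad \|I_d+D\|_{\rm op}\le1,\\
g\preceq4I_d,\qquad CC^*\preceq4f,\qquad |\tr C|^2\le\tr f\,\tr g .
\end{gathered}
\end{equation}
Define the convex program
\begin{equation}\label{program}
\Lambda(\Gamma):=\inf_{(H,D,C)\text{ feasible}}\Big\{\frac12\tr\Gamma(0)+\frac1{4\pi}\int_\R\tr(g-C-C^*)\,d\omega+\frac12\|H+\Pi_+C\|^2\Big\}.
\end{equation}
The objective is nonnegative by \eqref{lmi}, and the zero triple shows that $\Lambda(\Gamma)\le\frac12\tr\Gamma(0)$.

\begin{theorem}\label{thm:rate}
For $\cG$ and $\cC_{T,\delta}$ as above,
\[
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{\ln(1+S(\cC_{T,\delta})^2)}T
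=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{\ln(1+S(\cC_{T,\delta})^2)}T
=\min_{\Gamma\in\cG}\Lambda(\Gamma).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} the numerator is $J(\cC_{T,\delta})$. It is monotone in $\delta$, so the outer limits exist. The minimum exists by Lemma \ref{lem:lsc}.

\textit{Step 1: every feasible triple has a Gaussian realization.} Let $(H,D,C)$ be feasible for $\Gamma\in\cG$, and let $k_H,k_D$ be the kernels of $H,D$. Take a two-sided Brownian motion $W$. Independently of it, take a centered stationary Gaussian process $(\varrho^\circ,\eps^\circ)$ with spectral measure
\[
\begin{pmatrix}f-HH^*&C-HD^*\\ C^*-DH^*&g-DD^*\end{pmatrix}\frac{d\omega}{2\pi}+\begin{pmatrix}\nu_{\rm sing}&0\\0&0\end{pmatrix}.
\]
The first matrix is a Schur complement of \eqref{lmi}, so it is positive semidefinite. Include $(\varrho^\circ,\eps^\circ)$ in every $\mathcal F_t$, and take progressive versions of
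\begin{equation}\label{gauss}
\varrho_t=\varrho_t^\circ+\int_{-\infty}^tk_H(t-u)\,dW_u,\qquad
\eps_t=\eps_t^\circ+\int_{-\infty}^tk_D(t-u)\,dW_u .
\end{equation}
Then $\varrho$ has autocovariance $\Gamma$. The increments of $B=W+\int\eps\,dt$ are Gaussian with spectral density $I_d+D+D^*+g=I_d$, so $B$ is a Brownian motion.

The cross-spectrum of $\varrho$ and $dB$ is $H+C$. Hence the conditional expectation of $\varrho_t$ given all increments of $B$ before $t$ has mean square $\|H+\Pi_+C\|^2$. Conditioning only on the increments in $[0,t]$ does not increase this. Also,
\[
\E|\varrho_t-\eps_t|^2=\tr\Gamma(0)+\frac1{2\pi}\int_\R\tr(g-C-C^*)\,d\omega .
\]
So on each interval $[0,T]$ we have a disguise whose cost is at most $T$ times the objective in \eqref{program}. Lemma \ref{lem:enforce} makes the path constraint hold almost surely at negligible extra cost. Therefore
\[
\limsup_{T\to\infty}J(\cC_{T,\delta})/T\le\Lambda(\Gamma)\qquad\text{for all }\delta>0,\ \Gamma\in\cG .
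\]

\textit{Step 2: every disguise gives a feasible triple.} Consider any disguise on $[0,T]$, not necessarily Gaussian or stationary. We claim that
\begin{equation}\label{periodogram}
\cost(\varrho,\eps)\ge T\,\Lambda(\E\widehat\Gamma_T).
\end{equation}
Let $\hat\varrho,\hat\eps,\hat W,\hat B$ be the integrals of $T^{-1/2}e^{-i\omega t}$ over $[0,T]$ against $\varrho_tdt$, $\eps_tdt$, $dW_t$, $dB_t$. Put
\[
f=\E[\hat\varrho\hat\varrho^*],\qquad H=\E[\hat\varrho\hat W^*],\qquad D=\E[\hat\eps\hat W^*],\qquad C=\E[\hat\varrho\hat\eps^*].
\]
Then $f$ is the spectral density of the autocovariance $\E\widehat\Gamma_T$. Since $\hat B=\hat W+\hat\eps$ and $\E[\hat B\hat B^*]=\E[\hat W\hat W^*]=I_d$, we have $\E[\hat\eps\hat\eps^*]=-(D+D^*)=g$. So the matrix in \eqref{lmi} is the second moment matrix of $(\hat\varrho,\hat\eps,\hat W)$, and it is positive semidefinite. By Parseval's identity $g$ is integrable, and the first two terms of \eqref{program} add up to $\frac1{2T}\E\int_0^T|\varrho-\eps|^2dt$.

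Project $\varrho_t$ orthogonally onto the Wiener integrals of $W$, and onto those of $B$. Write the projections as $\int_0^Tk(t,u)\,dW_u$ and $\int_0^T\ell(t,u)\,dB_u$, with deterministic kernels extended by zero. The kernels of $H$ and of $H+C=\E[\hat\varrho\hat B^*]$ are
\[
s\mapsto\frac1T\int_0^Tk(t,t-s)\,dt\qquad\text{and}\qquad s\mapsto\frac1T\int_0^T\ell(t,t-s)\,dt .
\]
They are square integrable by the inequalities of Jensen and Bessel. Since $\varrho$ is adapted, $k(t,u)=0$ for $u>t$, so $H\in\mathsf L_+$. In the same way $D\in\mathsf L_+$. Finally, $\int_0^t\ell(t,u)\,dB_u$ is also the projection of $m_t(B)$ onto the Wiener integrals of $B$. The same two inequalities give
\[
\|H+\Pi_+C\|^2\le\frac1T\int_0^T\!\!\int_0^t|\ell(t,u)|^2du\,dt\le\frac1T\|m\|^2 .
\]
This proves \eqref{periodogram}.

\textit{Step 3: passage to the limit.} Let $L$ be the leftmost quantity in the theorem. Choose $\delta_n\to0$, horizons $T_n$, and disguises of $\cC_{T_n,\delta_n}$ with cost at most $(L+1/n)T_n$. The continuous functions within $\delta_n$ of $\cG$ on $[0,1/\delta_n]$ form a closed convex set, so this set contains $\E\widehat\Gamma_{T_n}$. By compactness, a subsequence of $\E\widehat\Gamma_{T_n}$ converges pointwise to some $\Gamma\in\cG$. Now \eqref{periodogram} and Lemma \ref{lem:lsc} give $\Lambda(\Gamma)\le L$.
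\end{proof}

\subsection{The circle criterion}

\begin{theorem}\label{thm:circle}
Let $\Gamma$ be an autocovariance, and let $F(z)=\int_0^\infty e^{-zs}\Gamma(s)\,ds$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Lambda(\Gamma)=0$.
\item[(ii)] $\|I_d-F(z)\|_{\rm op}\le1$ for all $z$ with $\re z>0$.
\item[(iii)] There is an adapted, centered, stationary Gaussian premium with autocovariance $\Gamma$ for which $Y$ is a Brownian motion in its own filtration.
\end{itemize}
Consequently, the exponent in Theorem \ref{thm:rate} is positive if and only if (ii) fails for every $\Gamma\in\cG$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Lemma \ref{lem:lsc}, some feasible triple has objective zero. The objective is the sum of three nonnegative terms,
\[
\frac12\tr\nu_{\rm sing}(\R)+\frac1{4\pi}\int_\R\tr(f+g-C-C^*)\,d\omega+\frac12\|H+\Pi_+C\|^2 .
\]
So $\nu_{\rm sing}=0$, and for almost every $\omega$ the matrix in \eqref{lmi} annihilates all vectors $(x,-x,0)$. Hence $f=C=g=-(D+D^*)$. Comparing kernels on $s>0$ gives $F=-D$. By \eqref{bounds}, $\|I_d-F\|_{\rm op}\le1$ almost everywhere on the imaginary axis. Functions in $\mathsf L_+$ are the Poisson integrals of their boundary values, so (ii) follows.

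(ii)$\Rightarrow$(iii). We have
\[
(F+F^*)(x+iy)=\int_\R\frac{2x}{x^2+(y-\omega)^2}\,\nu(d\omega),
\]
and (ii) says that $FF^*\preceq F+F^*$. Take traces and integrate over $y$. Plancherel's theorem gives $\int_0^\infty e^{-2xs}|\Gamma(s)|^2ds\le\tr\Gamma(0)$ for all $x>0$. Thus $\Gamma\in L^2$, so $\nu_{\rm sing}=0$ and $F\in\mathsf L_+$. On the imaginary axis, $f=F+F^*\succeq FF^*$. It follows that $H=D=-F$, $C=f$ is feasible, with $g=f$. In its realization \eqref{gauss} we have $\E|\varrho_t-\eps_t|^2=0$, so $Y=B$.

(iii)$\Rightarrow$(i). The premium is itself a hidden drift. By \eqref{orth}, the disguise $(\varrho,\varrho)$ has zero cost on every $[0,T]$. Since $\E\widehat\Gamma_T\to\Gamma$ pointwise, \eqref{periodogram} and Lemma \ref{lem:lsc} give $\Lambda(\Gamma)=0$.
\end{proof}

The dependence of the premium on the noise is essential here. For a stationary premium independent of $W$, the spectral measure of $dY$ is that of white noise plus $\nu$, so (iii) could hold only for $\Gamma=0$.

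\section{Examples and explicit results}\label{sec:examples}

In this section $d=1$ and $\Gamma(0)=\rho^2>0$. Condition (ii) says that $F$ takes values in the closed disc with center $1$ and radius $1$.

\subsection{Smooth and rough premia}

\begin{corollary}\label{cor:smooth}\leavevmode
\begin{itemize}
\item[(a)] If $\limsup_{s\downarrow0}(\Gamma(0)-\Gamma(s))/s<\rho^4/2$, then $\Lambda(\Gamma)>0$. In particular, this holds for every $\rho>0$ when $\Gamma(0)-\Gamma(s)=o(s)$.
\item[(b)] If $\Gamma$ is completely monotone on $[0,\infty)$, then $\Lambda(\Gamma)>0$ if and only if $\int_0^\infty\Gamma(s)\,ds>2$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Suppose $|1-F|\le1$. Since $\re F>0$, the function $1/F-1/2$ is analytic, and it has nonnegative real part. By the Herglotz representation, $(1/F(x)-1/2)/x$ is nonincreasing for $x>0$. Its limit at infinity is $1/\rho^2$, because $xF(x)\to\rho^2$. Hence $F(x)\le2\rho^2/(2x+\rho^2)$, and
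\[
x^2\int_0^\infty e^{-xs}\big(\Gamma(0)-\Gamma(s)\big)ds=x\rho^2-x^2F(x)\ge\frac{x\rho^4}{2x+\rho^2}.
\]
Letting $x\to\infty$ contradicts the assumption.

(b) The disc condition implies $F(x)\le2$ for $x>0$, hence $\int_0^\infty\Gamma\le2$. Conversely, suppose $\int_0^\infty\Gamma\le2$. Write $\Gamma(s)=\int_{(0,\infty)}e^{-as}\,\mu(da)$ by Bernstein's theorem. Then
\[
F(z)=\int\frac{2a}{z+a}\,\frac{\mu(da)}{2a},\qquad \int\frac{\mu(da)}{2a}\le1 .
\]
Each $2a/(z+a)$ lies in the disc, which is convex and contains $0$. So $F(z)$ lies in the disc.
\end{proof}

For $\Gamma(s)=\rho^2e^{-|as|^\gamma}$, part (a) applies when $1<\gamma\le2$ and part (b) when $0<\gamma\le1$. This is the dichotomy stated in the introduction.

\subsection{The Ornstein--Uhlenbeck autocovariance}

For $\gamma=1$ the program can be solved in closed form on a range above the threshold.

\begin{proposition}
Let $\Gamma(s)=\rho^2e^{-a|s|}$ with $a>0$. Then $\Lambda(\Gamma)>0$ if and only if $\rho^2>2a$. Suppose $2a<\rho^2\le25a/2$. Put $\eta=\rho\sqrt{2a}$, let $y$ be the positive root of
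\[
y^3+\eta(\eta-2a)y-2a\eta^2=0,
\]
and set $b=y-a$ and $\beta=\eta(b-a)/(a+b)$. Then
\begin{equation}\label{ou}
\Lambda(\Gamma)=\frac{\rho^2}2+b-\frac{2b\eta}{a+b}+\frac{\beta^2}{4a}.
\end{equation}
\end{proposition}

\begin{proof}
The threshold follows from Corollary \ref{cor:smooth}(b). In the stated range $2a<\eta\le5a$, and the cubic is increasing in $y$. It is negative at $y=2a$. At $y=(\eta+2a)/3$ it equals $(10\eta^3-48a\eta^2-24a^2\eta+8a^3)/27$, which is also negative. Hence $b>a$, $\beta>0$, and $\kappa:=a+3b-\eta>0$.

Take the realization \eqref{gauss} of any feasible triple. Let $M_t$ be the conditional expectation of $\varrho_t$ given all past increments of $B$. Define stationary processes by
\[
dX=-aX\,dt+dB,\qquad dU=-bU\,dt+dW,\qquad dA=(-bA+\varrho)\,dt .
\]
We have $\E X^2=1/(2a)$. The moments $\E U^2$, $\E A^2$ and $\E[A\varrho]$ also do not depend on the triple. Put $\zeta=\eps-(a+b)X$. It\^o's formula for $X^2$, $XU$, $XA$ and $UA$, with stationarity, gives
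\[
\E[X\eps]=0,\qquad\E[\zeta U]=-1,\qquad\E[\zeta A]=-\E[X\varrho],\qquad\E[UA]=\frac{\E[U\varrho]}{2b}.
\]
Let $N=\zeta-\varrho+(a+b-\beta)A+\kappa U$. Expand $\E N^2$ with these identities, and use $\E[XM]=\E[X\varrho]$. Twice the objective becomes
\[
\E(\varrho-\eps)^2+\E M^2=\E N^2+\E(M-\beta X)^2+\frac{\kappa(b-a+\beta)}{b}\,\E[U\varrho]+\text{const},
\]
with a constant that does not depend on the triple. By \eqref{bounds}, $|H|$ is bounded on the imaginary axis by the modulus of the outer function $\eta/(z+a)$. Hence $\E[U\varrho]=H(b)\ge-\eta/(a+b)$.

Now consider the feasible triple
\[
H=-\frac\eta{z+a},\qquad D=-\frac{2b}{z+b},\qquad C=HD^* .
\]
It attains the last bound. It has $H+\Pi_+C=\beta/(z+a)$, so $M=\beta X$. The transfer function from $dW$ to $N$, multiplied by $(z+a)(z+b)$, is
\[
(\kappa-2b)(z+a)-(a+b)(z-b)+\eta(z+b)-\eta(a+b-\beta).
\]
Its coefficient of $z$ vanishes by the definition of $\kappa$. Its value at $z=-a$ is $y^2-\eta(2a-\beta)$, which vanishes by the cubic equation. So $N=0$ and this triple is optimal. Its objective is \eqref{ou}.
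\end{proof}

Expanding \eqref{ou} gives $\Lambda\sim(\rho-\sqrt{2a})^2/3$ as $\rho^2\downarrow2a$. For $\rho^2/a=4.5$, $8$ and $12.5$, the ratio $\Lambda/\rho^2$ is about $0.043$, $0.105$ and $0.159$. For a known deterministic premium this ratio would be $1$. If the annual Sharpe ratio has root mean square $\rho=0.5$, the exponent is positive only when the memory $1/a$ exceeds eight years.

\section{Conclusion}\label{sec:conclusion}

Under any bounded Borel path constraint, the robust Sharpe ratio is determined by how cheaply an admissible premium can be matched with a hidden drift. Constraints imposed separately at each time give back the minimal norm rule. Constraints on the sample autocovariance lead, over long horizons, to a convex program, and the circle criterion decides whether they guarantee exponential growth.

The scope has three limits. The path constraint must hold almost surely, so an ergodic model that meets it only with high probability is not itself covered by the guarantee. A zero exponent excludes exponential growth, but not a positive Sharpe ratio. Finally, we have not treated the entropy-regularized objective of \cite{MZZ} at positive exploration intensity.

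\appendix
\section{The proofs of two lemmas used in Section \ref{sec:persist}}\label{app}

\begin{lemma}\label{lem:lsc}
The infimum in \eqref{program} is attained. If $\Gamma_n$ and $\Gamma$ are autocovariances and $\Gamma_n\to\Gamma$ pointwise, then $\Lambda(\Gamma)\le\liminf_n\Lambda(\Gamma_n)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the lower limit is a limit. Choose triples $(H_n,D_n,C_n)$ feasible for $\Gamma_n$ and within $1/n$ of optimal. By \eqref{bounds}, the objective is at least
\[
\frac12\Big(\sqrt{\tr\Gamma_n(0)}-\Big(\frac1{2\pi}\int\tr g_n\,d\omega\Big)^{1/2}\Big)^2 ,
\]
so $\int\tr g_n\,d\omega$ is bounded. Again by \eqref{bounds}, the triples are bounded in $\mathsf L^3$. Along a further subsequence they converge weakly to some $(H,D,C)\in\mathsf L_+\times\mathsf L_+\times\mathsf L$.

By L\'evy's continuity theorem, the spectral measures $\nu_n$ converge weakly to $\nu$ and are tight. Multiply \eqref{lmi} for the $n$th triple by $d\omega/2\pi$, and replace its upper left block by $\nu_n$. This matrix measure is positive semidefinite, and so is its vague limit. The absolutely continuous part of the limit gives \eqref{lmi} for $(H,D,C)$.

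Since $\tr g_n\ge0$, we have $\int\tr g\le\liminf_n\int\tr g_n$. So the limit triple is feasible. Furthermore,
\[
\Big(\int_{|\omega|>R}|\tr C_n|\,d\omega\Big)^2\le2\pi\,\tr\nu_n(\{|\omega|>R\})\int\tr g_n\,d\omega
\]
tends to zero as $R\to\infty$, uniformly in $n$. Hence $\int\tr C_n\to\int\tr C$. The last term of \eqref{program} is weakly lower semicontinuous. The limit triple therefore has objective at most $\lim_n\Lambda(\Gamma_n)$. Taking $\Gamma_n=\Gamma$ proves attainment.
\end{proof}

\begin{lemma}\label{lem:enforce}
Suppose that $(\varrho,\eps)$ is a disguise on every interval $[0,T]$, with cost at most $LT$, and that $\varrho$ is centered, stationary and Gaussian with autocovariance $\Gamma\in\cG$. Then, for each $\delta>0$, the set $\cC_{T,\delta}$ is nonempty for large $T$, and $\limsup_{T\to\infty}J(\cC_{T,\delta})/T\le L$.
\end{lemma}

\begin{proof}
Choose $n\ge1/\delta$ with $\tr\Gamma(0)/(n\delta)\le\delta/8$. Concatenate independent copies of the disguise on $[0,n]$, and denote the result again by $(\varrho,\eps)$. The concatenated $B$ is a Brownian motion, and the visible part depends only on the current block. So the cost on $[0,T]$ is still at most $LT$.

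With $\varrho_u=0$ for $u<0$, put
\[
\Delta_t(s)=\int_0^t\varrho_u\varrho_{u-s}'\,du-t\,\Gamma(s),\qquad 0\le s\le1/\delta .
\]
This is a continuous adapted process with values in $C([0,1/\delta];\R^{d\times d})$, and $\Delta_T/T=\widehat\Gamma_T-\Gamma$. Its increments over the blocks after the first are identically distributed, $1$-dependent and integrable, with mean $s\mapsto-s\Gamma(s)$. Its oscillations within these blocks are also identically distributed and integrable. Apply the strong law of large numbers in a separable Banach space to the odd and even blocks. Since $|\Gamma(s)|\le\tr\Gamma(0)$, we obtain
\begin{equation}\label{lln}
\limsup_{T\to\infty}\frac1T\max_{t\le T}\|\Delta_t\|_\infty\le\frac\delta8\qquad\text{almost surely}.
\end{equation}

Fix one deterministic path $\varrho^0$ that satisfies \eqref{lln}. Given $T$, let $\tau$ be the first time at which $\|\Delta_t\|_\infty=\delta T/4$, and define
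\[
\tilde\varrho_t=\begin{cases}\varrho_t,&t\le\tau,\\ 0,&\tau<t\le\tau+1/\delta,\\ \varrho^0_{t-\tau-1/\delta},&t>\tau+1/\delta .\end{cases}
\]
Because of the gap, no product of the first and third pieces enters the sample autocovariance at lags up to $1/\delta$. For large $T$, every outcome therefore satisfies
\[
\|\tilde\Delta_T\|_\infty\le\frac{\delta T}4+\frac{\tr\Gamma(0)}\delta+\frac{\delta T}4\le\delta T,
\]
where $\tilde\Delta$ is formed from $\tilde\varrho$. So $(\tilde\varrho,\eps)$ is a disguise of $\cC_{T,\delta}$.

By \eqref{lln}, $\PP(\tau<T)\to0$. The variables $T^{-1}\int_0^T|\tilde\varrho|^2dt$ are uniformly bounded, and the variables $T^{-1}\int_0^T|\varrho|^2dt$ are bounded in $L^2$. Hence $\E\int_0^T|\tilde\varrho-\varrho|^2dt=o(T)$. For fixed $\eps$, the square root of the cost is $1$-Lipschitz in $\varrho\in L^2(dt\otimes\PP)$. Thus $\cost(\tilde\varrho,\eps)\le LT+o(T)$.
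\end{proof}

\end{document}
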